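# How much independence does a neural dissimilarity index need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vaidhiyan, Arun and Sundaresan predict the time to find an oddball image from the relative entropies between two populations of independent Poisson neurons. Firing rates, however, say nothing about independence. How far can this assumption be weakened? We suppose only that every $r$ of the $d$ neurons are independent. For arbitrary single-neuron laws with finite relative entropies in both directions, we give an explicit quantity $B_r$ such that the least possible relative entropy between the populations lies between $(1-35r^{-1/7})B_r-3$ and $B_r$. The upper bound comes from a construction that works for every $r$ and $d$. The bounds agree to first order when $r$ and $B_r$ are large, uniformly in $d$ and in the laws. We find the exact order $r^*$ at which $B_r$ reaches its value under full independence. For weakly tuned Poisson neurons, $r^*$ is asymptotically the number of nats gathered in one fixation. Finally, we consider oddball search with two known rate vectors, independent time slots, bounded switching costs and vanishing error probability. We determine the worst-case growth rate of the cost, again to first order when $r$ and the relative entropies are large.

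## I. Introduction

Let the reader picture two populations of $d$ neurons, and an electrode array that can follow any $r$ neurons at a time. Whichever neurons are chosen, and however long they are recorded, the array returns independent Poisson spike trains, with the same rates in both populations. In the first population all $d$ neurons are independent. Nothing more is known about the second. Does it support equally fast visual search? It is tempting to believe the following.

> $(H_r)$ If every $r$ neurons fire independently, then search is as fast as if all of them did.

The question arises from the work of Vaidhiyan, Arun and Sundaresan [1]. They explain the reaction times measured by Sripati and Olson [2] in two steps.

1. They model search as active sequential hypothesis testing [3] with switching costs. The optimal growth rate of the cost is then a function of two numbers, the relative entropies in either direction between the population responses to the two images.
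2. They assume that the neurons are independent. Each relative entropy then becomes a sum over neurons, which can be computed from firing rates.

The first step applies to general response laws. The second cannot be checked against firing rates collected over separate sessions. We ask how far the second step can be improved. For which $r$ is $(H_r)$ true, and what replaces the sum when it is false?

*Prior work on dependence.* It is well known that correlations can limit the information in a neural population [4], [5]. Closest in spirit to our question is the minimum information principle of Globerson, Stark, Vaadia and Tishby [6]. They minimise mutual information over all joint laws with given low-order marginals. We evaluate the corresponding minimum of relative entropy when those marginals are products.

The closest mathematical work concerns limited independence. Schmidt, Siegel and Srinivasan [7] used symmetric polynomials of nonnegative variables to prove tail bounds. For $d$ bits of mean $q$, they showed that the Chernoff bound at level $p>q$ survives once $r\ge d(p-q)/(1-q)$. Skorski [8] found the worst-case $r$th moment of a sum of bounded variables up to a factor exponential in $r$. Benjamini, Gurel-Gurevich and Peled [9] used the classical moment problem, and hence squares of polynomials, to bound the probability that all bits equal one. Peled, Yadin and Yehudayoff [10] matched that bound up to lower-order factors when $r$ is small compared with $d$.

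Our test function combines the two devices of [7] and [9]. Our construction exploits a high-order zero of a bounded analytic function. That idea is familiar from extremal problems for polynomials [11], and related complex-analytic duality arguments appear in [12]. We are not aware of an earlier formula for the minimum relative entropy, or for the exact order of independence at which it becomes additive.

*Our contribution.*

- For all marginals and all $r\le d$, we construct an $r$-wise independent law that dominates a prescribed product measure (Lemma 1).
- We show that this construction minimises relative entropy to first order when $r$ and the minimum are large (Theorem 4). The neurons need not be identical or Poisson.
- We identify the threshold $r^*$ at which the resulting formula becomes additive (Theorem 5). Below it, at least $(r^*-r)^2/(4r^*)$ nats can be lost.
- We deduce a converse and a policy for the search model of [1], which match in the same regime (Theorem 7). The converse holds even for an observer who knows the joint laws. The policy uses only $r$ and the firing rates.

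*Organisation.* Section II studies relative entropy under limited independence. Section III applies the results to visual search. Section IV compares the resulting index with that of [1], and Section V discusses limitations. The longer proofs are in the appendices.

## II. The Limited Independence Abstraction

This section concerns a single observation of the population. Logarithms are natural.

### A. The Model

*1) The model description.* For $1\le m\le d$, let $p_m$ and $q_m$ be probability measures on a space $\mathcal X_m$. They are the laws of the response of neuron $m$ to the two images. Write
$$P^0=\bigotimes_m p_m,\qquad Q^0=\bigotimes_m q_m,\qquad D^0=\sum_m D(p_m\Vert q_m).$$
For $1\le r\le d$, let $\mathcal I_r(p)$ be the set of laws on $\prod_m\mathcal X_m$ that agree with $P^0$ on every set of $r$ coordinates. Define $\mathcal I_r(q)$ in the same way. The quantity of interest is
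$$\Delta_r:=\inf\{D(P\Vert Q): P\in\mathcal I_r(p),\ Q\in\mathcal I_r(q)\}.$$

*2) Assumption.* We use only the following.

(I) $D(p_m\Vert q_m)<\infty$ and $D(q_m\Vert p_m)<\infty$ for every $m$.

In particular, we may take $\Lambda_m:=dp_m/dq_m$ to have values in $(0,\infty)$.

*3) A candidate formula.* For $0<\beta<1$, put
$$t_\beta(u):=\frac{1+u/\beta}{1+\beta u},\qquad -\beta\le u\le1 .$$
This function increases from $0$ to $1/\beta$. Let $\mathcal U_m(\beta)$ be the set of measurable $u:\mathcal X_m\to[-\beta,1]$ with $E_{q_m}u=0$. Define
$$\Gamma_m(\beta):=\sup_{u\in\mathcal U_m(\beta)}E_{p_m}\log t_\beta(u),$$
$$B_r:=\inf_{0<\beta<1}\Big\{D^0-\sum_m\Gamma_m(\beta)+r\log\frac1\beta\Big\}.\tag{1}$$
Lemma 9 in Appendix A gives the maximiser in $\Gamma_m(\beta)$ in terms of the root of one monotone scalar equation.

With $t=t_\beta(u)$, we have $0<1-\beta^2t\le1$ and
$$\frac{1-\beta^2}{\beta}\,u=(t-1)+\frac{\beta^2(t-1)^2}{1-\beta^2t}.$$
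Every $u\in\mathcal U_m(\beta)$ therefore satisfies
$$E_{q_m}(t-1)+\beta^2E_{q_m}(t-1)^2\le0.\tag{2}$$
Thus $E_{q_m}t\le1$, and Jensen's inequality gives $\Gamma_m(\beta)\le D(p_m\Vert q_m)$. The choice $u=0$ gives $\Gamma_m(\beta)\ge0$. Hence $0\le B_r\le D^0$.

### B. Results on the Model

*1) The converse: an unfavourable population.* We want a law in $\mathcal I_r(q)$ that imitates $P^0$ as often as it can.

**Lemma 1.** *Let $0<\beta<1$ and $u_m\in\mathcal U_m(\beta)$, and put*
$$Y(x):=\beta^r\prod_{m=1}^d t_\beta(u_m(x_m)).$$
*There is a law $Q^\sharp\in\mathcal I_r(q)$ whose density $f$ with respect to $Q^0$ satisfies $Y\le f\le Y+2$. If $r\ge2$, then $D(Q^\sharp\Vert Q^0)\le\log4+2/e$.*

*Proof.* For complex $|z|\le1$, define
$$K(z,x):=\prod_{m=1}^d\frac{z+u_m(x_m)}{1+z\,u_m(x_m)},$$
where a factor with $u_m=1$ is read as $1$. Each factor is holomorphic in the open disc, continuous on the closed disc, and of modulus at most one. Its mean under $q_m$ has the same properties, by dominated convergence. This mean vanishes at $z=0$, because $E_{q_m}u_m=0$.

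Let $F$ be a bounded real function of $r$ coordinates. Under $Q^0$, the other $d-r$ factors of $K$ integrate separately. So $E_{Q^0}[F\,K(z,\cdot)]$ vanishes to order at least $d-r$ at the origin, and
$$z\longmapsto z^{r-d}E_{Q^0}[F\,K(z,\cdot)]$$
is holomorphic in the disc and continuous on its closure.

Let $\omega_\beta$ be the probability measure on the unit circle given by the Poisson kernel at $\beta$. Since $\beta^{r-d}K(\beta,\cdot)=Y$, the Poisson integral formula gives
$$E_{Q^0}[FY]=E_{Q^0}[Fh],\qquad h(x):=\operatorname{Re}\int z^{r-d}K(z,x)\,d\omega_\beta(z).$$
Here $|h|\le1$. Set $f:=1+Y-h$. Then $Y\le f\le Y+2$, and $E_{Q^0}[Ff]=E_{Q^0}F$ for every such $F$, including $F=1$. This proves the first assertion.

For the second, let $s=\beta^2$. Concavity of $t^s$ gives
$$t^{1+s}\le t\,(1+s(t-1))=1+(1+s)(t-1)+s(t-1)^2.$$
By (2), the right side has $q_m$-mean at most one. So $E_{Q^0}Y^{1+s}\le\beta^r\le s$. As $\log Y\le Y^s/(es)$, we obtain $E_{Q^0}[Y\log^+Y]\le1/e$. Finally, $f\le4$ when $Y\le2$, and $f\le2Y$ otherwise. Hence $f\log f\le f\log4+2Y\log^+Y$, and integration completes the proof. ∎

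As a check on its strength, apply the lemma to fair bits, with $u_m=\pm\beta$ and $\beta^2=r/(2d-r)$. The all-ones outcome receives probability at least $e^{-d\,h_2(r/2d)}$, where $h_2$ is the binary entropy in nats. For every even $r<d$, the standard entropy bound on binomial coefficients shows that this is within a factor $2\sqrt r$ of the upper bound $1/\sum_{j\le r/2}\binom dj$ of [9].

Let $B_r'$ denote (1) with $p$ and $q$ interchanged.

**Proposition 2.** *Assume (I). Then $\Delta_r\le B_r$. If $r\ge2$, there is a single pair $P\in\mathcal I_r(p)$, $Q\in\mathcal I_r(q)$ with*
$$D(P\Vert Q)\le B_r+3\quad\text{and}\quad D(Q\Vert P)\le B_r'+3.$$

*Proof.* Choose $\beta$ and $u_1,\dots,u_d$ that attain (1) to within $\eta>0$, and take $Q^\sharp$ from Lemma 1. Then $Y>0$ almost surely, and
$$\log\frac{dP^0}{dQ^\sharp}\le r\log\frac1\beta+\sum_m\log\frac{\Lambda_m}{t_\beta(u_m)}.$$
The mean of the right side depends only on one-dimensional marginals. For every $P\in\mathcal I_r(p)$, it follows that
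$$D(P\Vert Q^\sharp)\le D(P\Vert P^0)+B_r+\eta.$$
Taking $P=P^0$ and $\eta\downarrow0$ proves the first claim.

For the second, take $\eta=1/2$ and construct $P^\sharp$ in the same way, with $p$ and $q$ interchanged. The pair $(P^\sharp,Q^\sharp)$ works because $\log4+2/e+1/2<3$. ∎

*2) Achievability: a score that needs only the marginals.* An observer who does not know the joint laws cannot form a log-likelihood ratio. The next result supplies a substitute. Its exponential is an e-variable in the terminology of [13].

**Proposition 3.** *Assume (I). There is a function $G$, depending only on $r$ and the marginals, such that*
$$E_Q\,e^{G}\le1\quad\text{for all }Q\in\mathcal I_r(q),$$
$$E_P\,G\ge(1-35r^{-1/7})B_r-3\quad\text{for all }P\in\mathcal I_r(p).$$
*Moreover, $|G|\le C_0+\sum_m\log(1+\Lambda_m)$ for a finite $C_0$ depending on $r$ and the marginals.*

The proof is in Appendix B.

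*3) Asymptotic tightness.*

**Theorem 4.** *Assume (I). For all $1\le r\le d$,*
$$(1-35r^{-1/7})B_r-3\ \le\ \Delta_r\ \le\ B_r.$$
*In particular, $\Delta_r/B_r\to1$ as $\min\{r,B_r\}\to\infty$, uniformly in $d$ and in the marginals. If all neurons share one fixed pair $(p,q)$, and $d\to\infty$ with $r/d\to\rho\in(0,1]$, then*
$$\frac{\Delta_r}{d}\longrightarrow\inf_{0<\beta<1}\Big\{D(p\Vert q)-\Gamma(\beta)+\rho\log\frac1\beta\Big\}.$$

*Proof.* Combine Propositions 2 and 3 with the variational inequality $D(P\Vert Q)\ge E_PG-\log E_Qe^G$. The last infimum is finite and concave in $\rho>0$, and is therefore continuous there. ∎

### C. Discussion on the Order of Independence

We now determine when $B_r=D^0$. Define
$$c_m:=\inf_{0\le\varphi\le\sqrt{\Lambda_m}}\big\{1+E_{q_m}\varphi^2-2(E_{q_m}\varphi)^2\big\},\qquad r^*:=\sum_mc_m,\tag{3}$$
where the infimum is over measurable functions $\varphi$. Also put $H_m:=1-(E_{q_m}\sqrt{\Lambda_m})^2$.

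**Theorem 5.** *Assume (I).*

*(a) If $r\ge r^*$, then $B_r=D^0$.*

*(b) If $r<r^*$, then $\Delta_r\le B_r\le D^0-(r^*-r)^2/(4r^*)$.*

*(c) For each $m$, $H_m\le c_m\le2H_m\le2D(p_m\Vert q_m)$.*

The proof is in Appendix A. It also shows that the optimal $\varphi$ is $\sqrt{\Lambda_m}$ truncated at twice the mean of $\varphi$. For bits of means $p>q$, the constant choice $\varphi=\min\sqrt\Lambda$ gives the sufficient order $d(p-q)/(1-q)$ of [7]. When $p=3/4$ and $q=1/2$, that order is $d/2$, whereas $r^*=(1-\sqrt3/2)d\approx0.134\,d$.

Far below the threshold, additional neurons may help very little.

**Proposition 6.** *Assume (I), and suppose that $M:=\sum_mE_{q_m}\Lambda_m^3$ is finite. Then $B_r\le\frac r2\log(2eM/r)$.*

*Proof.* The function $u^0=\min\{\beta(\Lambda_m-1),1\}$ has nonpositive $q_m$-mean. A suitable convex combination of $u^0$ and $1$ thus lies in $\mathcal U_m(\beta)$ and dominates $u^0$. Now $\Lambda_m/t_\beta(u^0)$ equals either $1+\beta^2(\Lambda_m-1)$ or $\beta\Lambda_m$. Both are at most $1+\beta^2\Lambda_m^2$. Hence
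$$D(p_m\Vert q_m)-\Gamma_m(\beta)\le\beta^2E_{q_m}\Lambda_m^3.$$
Take $\beta^2=r/(2M)$, which is less than one because $M\ge d$. ∎

## III. Back to Oddball Search

We use Case 2 of [1, Sec. III]. There are $W\ge3$ locations and two images $I_k$ and $I_l$. Under hypothesis $i\le W$, location $i$ shows $I_k$ and all others show $I_l$. Under hypothesis $W+i$, the two images are interchanged.

The observer views one location in each slot of duration $T$. The total cost $C$ is the number of slots plus the switching costs. Each change of location costs between $0$ and $g_{\max}<\infty$.

Let $p_m$ and $q_m$ be the laws of Poisson processes on $[0,T]$ with positive rates $R_k(m)$ and $R_l(m)$, where $\mathbf R_k\ne\mathbf R_l$. Assumption (I) holds. Given the past and the location viewed, the response has law $P$ if the image is $I_k$ and law $Q$ if it is $I_l$.

In [1], $(P,Q)=(P^0,Q^0)$. Here we call every pair in $\mathcal I_r(p)\times\mathcal I_r(q)$ *admissible*. No recording of $r$ neurons can distinguish an admissible pair from the model of [1]. A policy is *$\alpha$-correct* for a pair if, under each hypothesis, it stops almost surely and errs with probability at most $\alpha$.

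Let $\mathcal A_{ij}$ be the set of locations at which hypotheses $i$ and $j$ show different images. For $v,v'>0$ and $i\le W$, give location $i$ the value $v_i=v$ and every other location the value $v_a=v'$. Define
$$\Psi(v,v'):=\max_\lambda\min_{j\ne i}\sum_{a\in\mathcal A_{ij}}\lambda(a)v_a,\tag{4}$$
where $\lambda$ ranges over probability distributions on the locations. This function is nondecreasing in each argument and homogeneous of degree one. The linear program is solved in [1, Prop. 9]:
$$\Psi(v,v')=\begin{cases}\dfrac{(W-2)vv'}{(W-1)v+(W-3)v'},& v>v'/(W-1),\\[2mm] \dfrac{v'}{W-1},&\text{otherwise.}\end{cases}$$

**Theorem 7.** *Consider this search model with $2\le r\le d$.*

*(a) There is an admissible pair for which every $\alpha$-correct policy, $\alpha<1/2$, satisfies*
$$E_i[C]\ge\frac{(1-2\alpha)\log\frac{1-\alpha}{\alpha}}{\Psi(B_r+3,\ B_r'+3)},\qquad i\le W.$$

*(b) Suppose that $b:=(1-35r^{-1/7})B_r-3$ and $b':=(1-35r^{-1/7})B_r'-3$ are positive. For all small $\alpha$ there is one policy that is $\alpha$-correct for every admissible pair, and these policies satisfy*
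$$\limsup_{\alpha\to0}\ \sup_{(P,Q)\text{ admissible}}\frac{E_i[C]}{\log(1/\alpha)}\le\frac1{\Psi(b,b')},\qquad i\le W.$$

*For $i>W$, the same pair and the same policies satisfy these bounds with the arguments of $\Psi$ interchanged.*

The proof is in Appendix C. By monotonicity and homogeneity, the ratio of the two growth rates tends to one as $\min\{r,B_r,B_r'\}\to\infty$. The limit $\alpha\to0$ is taken first.

## IV. A Neuronal Dissimilarity Index of Order $r$

Theorem 7 suggests the index
$$\tilde D^{(r)}_{kl}:=\frac{\Psi(B_r,B_r')}{dT}.$$
It can be computed from the firing rates. The index $\tilde D_{kl}$ of [1] is the same expression with $D(P^0\Vert Q^0)$ and $D(Q^0\Vert P^0)$ as arguments.

Write $r^*_{kl}$ and $r^*_{lk}$ for the threshold (3) in the two directions, and let
$$H:=\sum_{m=1}^d\Big(1-e^{-T(\sqrt{R_k(m)}-\sqrt{R_l(m)})^2}\Big).$$

**Corollary 8.** *For the Poisson marginals of Section III, the following hold.*

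*(a) Both thresholds lie in $[H,2H]$. If $r\ge\max\{r^*_{kl},r^*_{lk}\}$, then $\tilde D^{(r)}_{kl}=\tilde D_{kl}$.*

*(b) Suppose that all mean counts $TR_k(m)$ and $TR_l(m)$ lie in a fixed compact subinterval of $(0,\infty)$. There are positive constants $C_1,C_2$, depending only on that interval, such that*
$$\tilde D^{(r)}_{kl}\le(1-C_1\eta^2)\,\tilde D_{kl}\quad\text{if }0<\eta<1\text{ and }r\le(1-\eta)\min\{r^*_{kl},r^*_{lk}\},$$
$$\tilde D^{(r)}_{kl}\le\frac{r}{2dT}\log\frac{C_2d}{r}\quad\text{for all }r\le d.$$

*(c) Let $\delta_m=R_k(m)/R_l(m)-1$. In the weak tuning limit $\max_m\{|\delta_m|+TR_l(m)\delta_m^2\}\to0$, we have $r^*_{kl}/D^0\to1$, uniformly in $d$.*

The proof is in Appendix D. Part (c) gives a simple reading of $(H_r)$ for large, weakly tuned populations. If independent neurons would supply $D^0$ nats per slot, then independence of order about $D^0$ is what it takes to guarantee those nats.

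## V. Discussion

The independence assumption of [1] can be reduced to $r$-wise independence, for any $r\ge2H$, with no first-order change in the predicted search time when $H$ is large. For mean counts in a fixed range, it cannot be reduced to a fixed fraction below the two thresholds. In that case there are populations that look exactly like the model of [1] through any $r$ electrodes and yet force every observer to search more slowly.

The results have three limitations. First, the constant $35$ and the exponent $1/7$ have not been optimised. The achievability bound is asymptotic in $r$ and gives nothing at the population sizes of [2]. The construction and its upper bounds on relative entropy apply at every size.

Second, the results concern the worst case as the error probability vanishes. We do not claim that cortical populations have the dependence built in Lemma 1, and we have not fitted the new index to data.

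Third, we have kept the assumption of [1] that different slots are independent. Dependence across slots, and the true size of $B_r-\Delta_r$, are left open.

## Appendix A. Properties of the One-Neuron Problem

We fix a neuron and drop the index $m$. Unmarked expectations in this appendix are under $q$.

**Lemma 9.** *Assume (I). For each $\beta\in(0,1]$ there are a number $Z\ge1$ and functions $u\in(-\beta,1]$ and $\gamma\ge0$ such that*
$$Z\Lambda=(1+\beta u)(1+u/\beta)+\gamma,\qquad Eu=0,\qquad \gamma=0\text{ on }\{u<1\}.\tag{5}$$
*They satisfy $Z=1+Eu^2+E\gamma$. The function*
$$\kappa(\beta):=\frac{2Eu^2+E\gamma}{Z}=1-\frac{1-Eu^2}{Z}$$
*is continuous on $(0,1]$ and tends to zero as $\beta\to0$. For $\beta<1$, the function $u$ attains $\Gamma(\beta)$.*

*Proof.* The map $u\mapsto(1+\beta u)(1+u/\beta)$ is an increasing bijection from $(-\beta,\infty)$ onto $(0,\infty)$. Let $U_\beta$ be the minimum of its inverse and $1$.

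The function $Z\mapsto EU_\beta(Z\Lambda)$ runs continuously from $-\beta$ to $1$, and is strictly increasing while below $1$. It therefore has a unique zero $Z$. Take $u=U_\beta(Z\Lambda)$ and define $\gamma$ by (5). Taking means in (5) gives the formula for $Z$.

By bounded convergence, $EU_\beta(Z\Lambda)$ is jointly continuous in $(\beta,Z)$. Monotonicity and uniqueness of the zero make $Z$, and hence $\kappa$, continuous in $\beta$.

Next, $Eu^2\le E|u|=2Eu^-\le2\beta$. Also $U_\beta(v)/\beta\to v-1$ as $\beta\to0$, and $U_\beta/\beta\ge-1$. If $Z\ge1+\eta$ along a sequence $\beta\to0$, with $\eta>0$, Fatou's lemma would give $0\ge E[(1+\eta)\Lambda-1]=\eta$. So $Z\to1$ and $\kappa\to0$.

Finally, for $\beta<1$ the function $\log t_\beta$ is concave, with derivative
$$\frac{1-\beta^2}{\beta(1+\beta u)(1+u/\beta)}.$$
By (5), $\Lambda$ times this derivative equals $\theta:=(1-\beta^2)/(\beta Z)$ where $u<1$, and is at least $\theta$ where $u=1$. Any competitor $v\in\mathcal U(\beta)$ thus satisfies
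$$\Lambda\,[\log t_\beta(v)-\log t_\beta(u)]\le\theta(v-u).$$
The right side has mean zero. ∎

### Proof of Theorem 5

We first show that
$$\frac{1-\beta^2}{2}\,c\ \le\ \Gamma(\beta)\ \le\ c\log\frac1\beta.\tag{6}$$

Let $u$ attain $\Gamma(\beta)$, and let $0\le\varphi\le\sqrt\Lambda$. We have
$$\log t_\beta(u)=\int_\beta^{1/\beta}\Big(1-\frac1{1+su}\Big)\frac{ds}{s}.$$
Here $1+su$ is positive and has mean one. The Cauchy–Schwarz inequality gives $E[\varphi^2/(1+su)]\ge(E\varphi)^2$, and so
$$E[\varphi^2\log t_\beta(u)]\le2\operatorname{Var}(\varphi)\log(1/\beta).$$
Since $t_\beta\le1/\beta$, we also have
$$E[(\Lambda-\varphi^2)\log t_\beta(u)]\le(1-E\varphi^2)\log(1/\beta).$$
The objective in (3) equals $2\operatorname{Var}(\varphi)+1-E\varphi^2$. Adding the two inequalities therefore proves the upper bound in (6).

For the lower bound, take $Z_1,u_1,\gamma_1$ from Lemma 9 with parameter $1$. Then $\beta u_1\in\mathcal U(\beta)$. Using $\log t\ge1-1/t$ and (5),
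$$\Gamma(\beta)\ge(1-\beta^2)E_p\frac{u_1}{1+u_1}=(1-\beta^2)\frac{Eu_1^2+E\gamma_1/2}{Z_1}=\frac{1-\beta^2}{2}\kappa(1).$$
The function
$$\varphi_1:=\frac{1+u_1}{\sqrt{Z_1}}=\min\Big\{\sqrt\Lambda,\frac2{\sqrt{Z_1}}\Big\}$$
is feasible in (3) and has value $\kappa(1)$. So $\kappa(1)\ge c$, and (6) follows. Comparing the two bounds on $\Gamma(\beta)$ as $\beta\to1$ also gives $\kappa(1)\le c$. Hence $\varphi_1$ is optimal and $c=\kappa(1)$.

Part (a) follows by substituting the upper bound of (6) into (1).

For (b), substitute the lower bound and take $\beta^2=s:=r/r^*$. Then
$$D^0-B_r\ge\frac{r^*}{2}(1-s+s\log s)\ge\frac{r^*}{4}(1-s)^2.$$

For (c), the objective in (3) is at least $1-(E\varphi)^2\ge H_m$, and equals $2H_m$ at $\varphi=\sqrt\Lambda$. Jensen's inequality gives $(E\sqrt\Lambda)^2\ge e^{-D(p\Vert q)}$, so $H_m\le D(p\Vert q)$. ∎

## Appendix B. Proof of Proposition 3: Achievability

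We construct a nonnegative sum of terms that each involve at most $r$ neurons. Its mean is then the same for all $Q\in\mathcal I_r(q)$. To show that it is large under $P$, we use a concentration bound for coefficients that may have either sign.

**Lemma 10.** *Let $0<\varepsilon\le1/10$, $r\ge6400\,\varepsilon^{-7}$, $\sigma=\varepsilon^2r/40$ and $0\le\mu\le r/2$. Suppose that the real numbers $y_1,\dots,y_d$ satisfy*
$$\Big|\sum_my_m-\mu\Big|\le\sigma,\qquad\sum_my_m^2\le\mu+\sigma.$$
*Write $g(z)=\prod_m(1+y_m(z-1))=\sum_jg_jz^j$. Then $\sum_{|j-\mu|\le\varepsilon r}g_j\ge1/2$.*

*Proof.* We have
$$|1+y(z-1)|^2=1+2y\operatorname{Re}(z-1)+y^2|z-1|^2,$$
and $2\operatorname{Re}(z-1)+|z-1|^2=|z|^2-1$. Using $1+v\le e^v$, we obtain for $|z|\le1.3$
$$\log|g(z)|\le\frac\mu2(|z|^2-1)+\sigma\Big(|z-1|+\frac{|z-1|^2}{2}\Big)\le\frac\mu2(|z|^2-1)+5\sigma.$$
Let $\theta=\varepsilon/2$, and apply Cauchy's estimate on the circles $|z|=e^{\pm\theta}$. As $e^{\pm2\theta}-1\le\pm2\theta+4\theta^2$, this gives
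$$|g_j|\le\exp(-\theta|j-\mu|+r\theta^2+5\sigma).$$
Therefore
$$\sum_{|j-\mu|>\varepsilon r}|g_j|\le\frac{2e^{-\varepsilon^2r/8}}{1-e^{-\theta}}\le\frac8\varepsilon e^{-\varepsilon^2r/8}\le\frac12.$$
The claim follows because $\sum_jg_j=g(1)=1$. ∎

Now set $\varepsilon=3.5\,r^{-1/7}$. If $\varepsilon>1/10$, then $G=0$ proves the proposition. We therefore assume $\varepsilon\le1/10$. Since $3.5^7>6400$, the pair $(\varepsilon,r)$ satisfies the conditions of Lemma 10. Let $\sigma$ be as in that lemma.

*Step 1: Choice of $\beta$.* Apply Lemma 9 to each neuron, and write $\kappa=\sum_m\kappa_m(\beta)$. This is continuous in $\beta$ and tends to zero as $\beta\to0$. We can thus choose $\beta$ so that one of the following holds:

- (i) $\beta\le1-\varepsilon$ and $\kappa=(1-3\varepsilon)r$;
- (ii) $\beta=1-\varepsilon$ and $\kappa<(1-3\varepsilon)r$.

Fix this $\beta$ and the corresponding $Z_m,u_m,\gamma_m$. Put
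$$\mu=\sum_m\frac{E_{q_m}u_m^2}{Z_m},\qquad\nu=\sum_m\frac{E_{q_m}\gamma_m}{Z_m},\qquad r_0=\max\{\kappa-3\varepsilon r,0\}.$$
Then $\kappa=\nu+2\mu$, so $\mu\le r/2$. Define also
$$t_m=t_\beta(u_m),\qquad\psi_m=(1+\beta u_m)^2+\beta\gamma_m.$$
Since $t_m=1/\beta$ wherever $\gamma_m>0$, equation (5) reads $t_m\psi_m=Z_m\Lambda_m$. Finally, let
$$\ell_m=\log\frac{\psi_m}{Z_m}=\log\frac{\Lambda_m}{t_m},\qquad L=r_0\log\frac1\beta+\sum_m\ell_m,$$
$$\Phi=\sum_mE_{p_m}\ell_m=D^0-\sum_m\Gamma_m(\beta)\ge0.$$
Note that $\varepsilon^2/Z_m\le e^{\ell_m}\le4+\Lambda_m$.

*Step 2: A likely event.* Given $x$, form a random set $S$ by including each $m$ independently with probability $\beta\gamma_m/\psi_m$. Let
$$y_m=\frac{\beta u_m}{1+\beta u_m}\mathbf 1\{m\notin S\},$$
so that $|y_m|\le1/\varepsilon$.

Suppose $x_m$ has law $p_m$. With respect to $q_m$, its subprobability density on $\{m\in S\}$ is $\gamma_m/Z_m$. On $\{m\notin S\}$ it is $(1+\beta u_m)(1+u_m/\beta)/Z_m$. Hence
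$$\Pr(m\in S)=\frac{E_{q_m}\gamma_m}{Z_m},\qquad Ey_m=\frac{E_{q_m}u_m^2}{Z_m},\qquad Ey_m^2=\frac{E_{q_m}[\beta^2t_mu_m^2]}{Z_m}\le Ey_m.$$
The three sums $|S|$, $\sum_my_m$ and $\sum_my_m^2$ therefore have means $\nu$, $\mu$ and at most $\mu$.

Let $\mathcal G$ be the event that each of these sums is within $\sigma$ of its mean. Put $w(x)=\Pr(\mathcal G\mid x)$. The function $w$ depends only on $r$ and the marginals. We claim that, for every $P\in\mathcal I_r(p)$ and every $m$,
$$\Pr(\mathcal G^c\mid x_m)\le\varepsilon\quad\text{almost surely}.\tag{7}$$

Let $\Xi_m$ be the sum of the squares of the three centred sums with neuron $m$ omitted. One neuron changes each centred sum by at most $2\varepsilon^{-2}\le\sigma/2$. So $\Xi_m\ge\sigma^2/4$ on $\mathcal G^c$.

Each term in the expansion of $\Xi_m$ involves at most two neurons, neither of them $m$. Because $r\ge3$, each term is independent of $x_m$, and the cross terms have mean zero. Thus
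$$E[\Xi_m\mid x_m]\le\nu+\mu+\varepsilon^{-2}\mu\le\varepsilon^{-2}r.$$
Markov's inequality bounds the left side of (7) by $4r/(\varepsilon\sigma)^2=6400/(\varepsilon^6r)\le\varepsilon$.

*Step 3: A function whose mean is known.* Let $e_j(u_{S^c})$ be the $j$th elementary symmetric polynomial in the variables $u_m(x_m)$, $m\notin S$. Define
$$F(x):=\sum_{S:\ ||S|-\nu|\le\sigma}\ \prod_{m\in S}(\beta\gamma_m)\,\Big(\sum_{|j-\mu|\le\varepsilon r}\beta^je_j(u_{S^c})\Big)^2.$$
Each term in its expansion is a product of integrable functions of at most
$$\nu+\sigma+2(\mu+\varepsilon r)\le\kappa+3\varepsilon r\le r$$
distinct coordinates. Hence $E_QF=E_{Q^0}F$ for all $Q\in\mathcal I_r(q)$.

Under $Q^0$, products of the $u_m$ over different sets are orthogonal. It follows that
$$E_QF=\sum_{S,A}\beta^{|S|+2|A|}\prod_{m\in S}E_{q_m}\gamma_m\prod_{m\in A}E_{q_m}u_m^2.$$
The sum is over disjoint $S,A$ with $||S|-\nu|\le\sigma$ and $||A|-\mu|\le\varepsilon r$. Every exponent of $\beta$ is at least $r_0$. Since $Z_m=1+E_{q_m}u_m^2+E_{q_m}\gamma_m$, we conclude that
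$$E_QF\le\beta^{r_0}\prod_mZ_m.\tag{8}$$

Now fix $(x,S)\in\mathcal G$. The polynomial $g$ of Lemma 10 has coefficients
$$g_j=\frac{\beta^je_j(u_{S^c})}{\prod_{m\notin S}(1+\beta u_m)}.$$
By that lemma, $S$ contributes to $F(x)$ at least
$$\frac14\prod_{m\in S}\beta\gamma_m\prod_{m\notin S}(1+\beta u_m)^2=\frac14\Pr(S\mid x)\prod_m\psi_m.$$
All other contributions are nonnegative. Thus $F\ge\frac14w\prod_m\psi_m$, and (8) gives $E_Q[we^L]\le4$.

Define the score
$$G:=wL-\log5.$$
By convexity, $e^{wL}\le we^L+1-w$. So $E_Qe^G\le1$ for all $Q\in\mathcal I_r(q)$. The stated bound on $|G|$ follows from the bounds on $e^{\ell_m}$ in Step 1.

*Step 4: The mean of the score.* Fix $P\in\mathcal I_r(p)$. Then $E_P[wL]=E[L\mathbf 1_{\mathcal G}]$.

Split $\ell_m=a_m+b_m$, where $a_m=\min\{\ell_m,1\}$ and $b_m=(\ell_m-1)^+$. The quantity $e^{-\ell_m}-1+\ell_m$ dominates both $a_m^2/e$ and $b_m$. Its mean is at most $E_{p_m}\ell_m$, since $E_{p_m}e^{-\ell_m}=E_{q_m}t_m\le1$ by (2). Hence
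$$\sum_mEa_m^2\le e\Phi,\qquad\sum_mEb_m\le\Phi,\qquad\sum_mEa_m\le\Phi.$$

By (7), $E[\mathbf 1_{\mathcal G^c}\sum_mb_m]\le\varepsilon\Phi$. For the other part, centre the sum and use the Cauchy–Schwarz inequality and pairwise independence:
$$E\Big[\mathbf 1_{\mathcal G^c}\sum_ma_m\Big]\le\varepsilon\Phi+\sqrt{e\varepsilon\Phi}\le2\varepsilon\Phi+\frac e4.$$
As $\log5+e/4<3$, we obtain
$$E_PG\ge(1-\varepsilon)r_0\log\frac1\beta+(1-3\varepsilon)\Phi-3.\tag{9}$$

In case (i), $r_0=(1-6\varepsilon)r$. The right side of (9) is then at least
$$(1-7\varepsilon)\big(r\log(1/\beta)+\Phi\big)-3\ge(1-7\varepsilon)B_r-3.$$
In case (ii), inequality (6) and Theorem 5(c) give
$$\Phi\ge\big(1-2\log(1/\beta)\big)D^0\ge(1-3\varepsilon)B_r.$$
So (9) again yields $E_PG\ge(1-7\varepsilon)B_r-3$. Since $7\varepsilon\le35r^{-1/7}$, the proof is complete. ∎

## Appendix C. Proof of Theorem 7

### A. The converse

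Take the pair $(P,Q)$ of Proposition 2. Both relative entropies are finite, so $P$ and $Q$ are mutually absolutely continuous. Let $N_a$ be the number of slots spent at location $a$, and let $f_i^a\in\{P,Q\}$ be the response law there under hypothesis $i$.

We use the change-of-measure inequality [14, Lemma 1]. For mutually absolutely continuous response laws and an almost surely finite stopping time, it states that $\sum_aE_i[N_a]D(f_i^a\Vert f_j^a)$ is at least the binary relative entropy between the probabilities, under $i$ and $j$, of any event determined at stopping. Applied to the event that $i$ is declared, it gives
$$\sum_{a\in\mathcal A_{ij}}E_i[N_a]\,D(f_i^a\Vert f_j^a)\ge(1-2\alpha)\log\frac{1-\alpha}\alpha,\qquad j\ne i.$$
We may assume that $E_i[C]$ is finite. By (4), for $i\le W$ the minimum of the left side over $j$ is at most
$$\Psi\big(D(P\Vert Q),D(Q\Vert P)\big)\sum_aE_i[N_a].$$
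Now use $C\ge\sum_aN_a$ and the monotonicity of $\Psi$. The case $i>W$ is symmetric.

### B. Achievability

The policy guesses and then verifies, in the manner of [15], [16]. It samples in blocks to limit switching, as in [17].

Let $G_k$ be the score of Proposition 3, and let $G_l$ be the score with $p$ and $q$ interchanged. Each is bounded in absolute value by an affine function of the spike counts. By Minkowski's inequality, their second moments are bounded uniformly over admissible pairs.

Put $N=\log(1/\alpha)$. Let $\Psi_i=\Psi(b,b')$ for $i\le W$ and $\Psi_i=\Psi(b',b)$ for $i>W$. Let $\lambda_i$ be the corresponding maximiser in (4). Fix a neuron whose two rates differ.

> *Policy.* Repeat the following round, using fresh observations each time.
>
> - View each location for $\lceil\sqrt N\rceil$ slots. Label it with the image whose rate is nearer to the empirical rate of the fixed neuron. Let $i$ be the hypothesis that matches the labels, or $i=1$ if there is none.
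> - View each location $a$ for $\lceil\lambda_i(a)(N+N^{2/3})/\Psi_i\rceil$ further slots. Score each of these slots by $G_k$ if hypothesis $i$ places $I_k$ at $a$, and by $G_l$ otherwise.
> - Let $\Sigma_{ij}$ be the total score over the locations in $\mathcal A_{ij}$. If $\Sigma_{ij}\ge N$ for every $j\ne i$, stop and declare $i$.

All estimates below are uniform over admissible pairs. The guess is correct with probability $1-o(1)$. Given a correct guess, each $\Sigma_{ij}$ has mean at least $N+N^{2/3}$ and variance $O(N)$. By Chebyshev's inequality, a round ends with the correct declaration with probability $1-o(1)$.

Suppose that $j$ is true and the guess is $i\ne j$. At every location in $\mathcal A_{ij}$, the image shown is the opposite of the one scored. Proposition 3 and independence across slots give $E_j[e^{\Sigma_{ij}}\mid\text{guess }i]\le1$. So this guess is accepted with conditional probability at most $\alpha$.

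A round therefore ends in error with probability $o(1)\,\alpha$. The rounds are independent and identically distributed. For small $\alpha$, the policy thus stops almost surely and has total error probability at most $\alpha$.

Each round has at most $2W$ switches and costs $O(N)$. Under hypothesis $i$, a round with a correct guess costs $N/\Psi_i+o(N)$. The expected number of rounds is $1+o(1)$. Hence $E_i[C]\le N/\Psi_i+o(N)$. ∎

## Appendix D. Proof of Corollary 8

For one neuron, let $\bar n=TR_l(m)$ and $\delta=\delta_m$. If the spike count is $n$, then $\Lambda=(1+\delta)^ne^{-\bar n\delta}$. Therefore
$$E_q\Lambda^s=\exp\big(\bar n[(1+\delta)^s-1-s\delta]\big),\qquad D(p\Vert q)=\bar n[(1+\delta)\log(1+\delta)-\delta].\tag{10}$$

(a) Taking $s=1/2$ shows that $\sum_mH_m=H$ in both directions. Apply Theorem 5.

(b) On the given interval of mean counts, $H_m$ and both relative entropies are comparable to $(TR_k(m)-TR_l(m))^2$. So each threshold is at least a constant times the corresponding sum of relative entropies. Theorem 5(b), with monotonicity and homogeneity of $\Psi$, gives the first inequality. By (10), the third moments of the likelihood ratios are bounded in both directions. Proposition 6 and $\Psi(v,v)\le v$ give the second.

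(c) Neurons with $\delta=0$ contribute nothing to either sum. It suffices to show that $c_m/D(p\Vert q)\to1$ uniformly as $|\delta|+\bar n\delta^2\to0$. By (10),
$$D(p\Vert q)\sim\bar n\delta^2/2,\qquad H_m=\operatorname{Var}_q\sqrt\Lambda\sim\bar n\delta^2/4.$$
The bound $c_m\le2H_m$ gives one direction.

For the other, use the optimiser $\varphi_1$ from Appendix A. We have $c_m\ge2\operatorname{Var}_q\varphi_1$. Also $c_m=\kappa(1)\ge1-1/Z_1$, so $Z_1\to1$. Eventually, then,
$$0\le\sqrt\Lambda-\varphi_1\le(\sqrt\Lambda-3/2)^+\le(\Lambda-1)^2.$$
Expanding the exponentials in (10) for $s=0,\dots,4$ gives
$$E_q(\Lambda-1)^4=\bar n\delta^4+O(\bar n^2\delta^4)=o(\bar n\delta^2).$$
By the triangle inequality for standard deviations, $\operatorname{Var}_q\varphi_1\sim H_m$. Hence $c_m\ge(1-o(1))D(p\Vert q)$. ∎

## References

[1] N. K. Vaidhiyan, S. P. Arun, and R. Sundaresan, "Neural dissimilarity indices that predict oddball detection in behaviour," arXiv:1505.02362, 2015.

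[2] A. P. Sripati and C. R. Olson, "Global image dissimilarity in macaque inferotemporal cortex predicts human visual search efficiency," *J. Neurosci.*, vol. 30, 2010.

[3] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, vol. 30, 1959.

[4] E. Zohary, M. N. Shadlen, and W. T. Newsome, "Correlated neuronal discharge rate and its implications for psychophysical performance," *Nature*, vol. 370, 1994.

[5] Y. Hu, J. Zylberberg, and E. Shea-Brown, "The sign rule and beyond: Boundary effects, flexibility, and noise correlations in neural population codes," arXiv:1307.3235, 2013.

[6] A. Globerson, E. Stark, E. Vaadia, and N. Tishby, "The minimum information principle and its application to neural code analysis," *Proc. Natl. Acad. Sci. USA*, vol. 106, 2009.

[7] J. P. Schmidt, A. Siegel, and A. Srinivasan, "Chernoff–Hoeffding bounds for applications with limited independence," *SIAM J. Discrete Math.*, vol. 8, 1995.

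[8] M. Skorski, "Tight Chernoff-like bounds under limited independence," in *Proc. APPROX/RANDOM*, 2022.

[9] I. Benjamini, O. Gurel-Gurevich, and R. Peled, "On $k$-wise independent distributions and Boolean functions," arXiv:1201.3261, 2012.

[10] R. Peled, A. Yadin, and A. Yehudayoff, "The maximal probability that $k$-wise independent bits are all 1," *Random Structures Algorithms*, vol. 38, 2011.

[11] P. Borwein, T. Erdélyi, and G. Kós, "Littlewood-type problems on $[0,1]$," *Proc. London Math. Soc.*, vol. 79, 1999.

[12] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616, 2019.

[13] P. Grünwald, R. de Heide, and W. Koolen, "Safe testing," *J. R. Stat. Soc. Ser. B*, vol. 86, 2024.

[14] E. Kaufmann, O. Cappé, and A. Garivier, "On the complexity of best-arm identification in multi-armed bandit models," *J. Mach. Learn. Res.*, vol. 17, 2016.

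[15] J. Kiefer and J. Sacks, "Asymptotically optimum sequential inference and design," *Ann. Math. Statist.*, vol. 34, 1963.

[16] H. Yamamoto and K. Itoh, "Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[17] T. Lambez and K. Cohen, "Anomaly search with multiple plays under delay and switching costs," arXiv:2108.03082, 2021.
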